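\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{A Short Proof that Canonical T-trees\\ Can Be Grown One Node at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A configurator assembles a product from typed parts, and wastes effort whenever it rebuilds an assembly under a new numbering of these parts. Grandcolas, Henocque and Prcovic remove this redundancy for structural problems (tree-shaped assemblies, disjoint types, upper cardinality bounds only) by keeping only \emph{canonical T-trees}. Their main theorem says that every canonical solution can be grown from its root, one node at a time, through canonical solutions. We prove it, for the same order and under the same hypotheses, by one induction with two cases: it suffices to remove the leftmost leaf. We also give a one-paragraph proof of their companion result, that the canonical T-trees are the least elements of the isomorphism classes.
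\end{abstract}

\section{Introduction}

To configure a product is to choose its parts and connect them according to given rules. Much of the result is usually a hierarchy: a rack holds boards, and a board holds processors. Exchanging two boards, together with all they hold, gives the same rack again. A search procedure should therefore keep one representative of each hierarchy and drop the others as early as possible. This is safe only if no representative depends, for its construction, on a partial hierarchy that has been dropped.

Grandcolas, Henocque and Prcovic \cite{GHP} establish this guarantee. They code hierarchies as T-trees, order them, and show that the recursively sorted, or \emph{canonical}, T-trees are the least ones in their classes (their Proposition~4). Their main result is that every canonical T-tree is reachable through canonical T-trees, so that pruning is complete (their Proposition~6 and Corollary~1). The first proof analyses a simultaneous traversal of two trees. The second removes a node found by descending into the first non-leaf member of a list. It takes one induction to show that the tree decreases, and another to compare each modified sub-tree with its left and right neighbours. Later work develops the search procedures \cite{HKP} and lowers the cost of the canonicity test \cite{HP}.\footnote{Our account of these two papers rests on their abstracts. The proof in \cite{GHP} is the only earlier proof of the theorem that we know.}

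Giving each representative a smaller representative as its parent is the principle of orderly generation \cite{Read} and of reverse search \cite{AF}. The instance closest to ours is due to Nakano and Uno \cite{NU}, and was extended to labelled trees in \cite{AAUN}. They code a tree by its sequence of depths, choose the ordering with the greatest code, and remove the rightmost leaf, which truncates the code. Their theorem is about other representatives: in general a canonical T-tree is neither one of their trees nor the mirror image of one (Remark~\ref{rem:other}).

Our goal is a simpler proof of the theorem of \cite{GHP}. We borrow from Nakano and Uno the idea of working at the small end of a sorted list, and observe that it needs no code and applies directly to the order of \cite{GHP}. The whole argument is this: \emph{if the head of a sorted list is deleted or decreased, the list stays sorted and becomes smaller}. No search inside a list, left neighbour, or preliminary lemma remains. For the companion result we note that minimality obeys the recursion that defines canonicity, which gives both implications at once without any traversal. No result from the literature is used in the proofs.

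Section~2 recalls structural problems. Section~3 orders T-trees and identifies the canonical ones. Section~4 proves the main result, Section~5 draws an algorithmic consequence, and Section~6 concludes.

\section{Structural sub-problems}

The setting is that of \cite{GHP}. From a configuration problem one retains the composition relations, the types they connect, and their maximal cardinalities. Types are mutually exclusive, and a relation is determined by its two types. All other constraints, minimal cardinalities included, stay in the full problem.

\begin{definition}[structural problem]
A \emph{structural problem} consists of a totally ordered set of types, a root type $t$ and, for each type $T$, a finite increasing sequence $T_1,\ldots,T_m$ of \emph{component types}. Each pair $(T,T_i)$ may carry an upper bound on the number of components of type $T_i$ that an object of type $T$ can have.
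\end{definition}

A \emph{configuration} is a finite rooted tree of numbered, typed objects that obeys these rules and has a root of type $t$. Two configurations are isomorphic when they differ by a renumbering of the objects.

\section{Isomorphisms}

\subsection{Configurations as T-trees}

Group the components of each object by type, list each group by increasing object number, and erase the numbers. What remains is a T-tree.

\begin{definition}[T-tree]
A \emph{T-tree} of type $T$ is, inductively, a tuple $C=(T;L_1,\ldots,L_m)$ where $L_i$ is a finite list of T-trees of type $T_i$. The $L_i$ are the \emph{T-lists} of $C$, and their members are its \emph{children}. A T-tree with no children is a \emph{leaf}. A T-tree is \emph{valid} if the cardinality bounds hold at all its nodes.
\end{definition}

\begin{definition}[isomorphism]
Two T-trees $(T;L_1,\ldots,L_m)$ and $(T;L'_1,\ldots,L'_m)$ are \emph{isomorphic} if, for each $i$, the members of $L_i$ can be matched one to one with isomorphic members of $L'_i$. The class of $C$ is written $Iso(C)$.
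\end{definition}

This is the usual isomorphism of rooted trees with typed nodes, so it agrees with the isomorphism of configurations. Each class is finite, and isomorphism preserves validity.

\subsection{Ordering T-trees}

\begin{definition}[the orders $\prec$ and $\ll$]\label{def:order}
For T-lists of the same type, $L\ll L'$ if $L$ is shorter than $L'$, or has the same length and is lexicographically smaller for $\prec$. For T-trees of the same type, $C\prec C'$ if $(L_1,\ldots,L_m)$ is lexicographically smaller than $(L'_1,\ldots,L'_m)$ for $\ll$.
\end{definition}

These are the strict forms of the orders of \cite{GHP}. They are total orders, by induction on the height: lexicographic comparison, with or without a prior comparison of lengths, turns total orders into a total order. A list is \emph{sorted} if it is non-decreasing, and $C$ is \emph{minimal} if it is the least element of $Iso(C)$.

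\begin{definition}[canonicity]\label{def:canon}
A T-tree is \emph{canonical} if its T-lists are sorted and its children are canonical.
\end{definition}

\begin{proposition}\label{prop:min}
A T-tree is canonical if and only if it is minimal. In particular, each isomorphism class contains exactly one canonical T-tree.
\end{proposition}

\begin{proof}
Consider the following property of a T-tree:
\begin{equation}
\text{its T-lists are sorted and its children are minimal.}\tag{$*$}
\end{equation}
The least tree of a class satisfies $(*)$. Otherwise we could decrease it within its class, by swapping two adjacent members of a T-list that are out of order, or by replacing a child with a smaller isomorphic one. No other tree of the class satisfies $(*)$. Indeed the class fixes the multiset of classes occurring in each T-list, minimality then fixes the members, and sorting fixes their order. So a T-tree is minimal exactly when it satisfies $(*)$. This is the recursion of Definition~\ref{def:canon}, hence the two notions agree by induction on the height. \qed
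\end{proof}

The uniqueness step is the standard one for trees with sorted children; compare \cite[Lemma~2.5]{BF}.

\section{Enumerating T-trees}

\begin{definition}[state graph]
A T-tree $C'$ is a \emph{unit extension} of $C$ if it is obtained by adding one terminal node to $C$. The \emph{state graph} $G$ of a structural problem has the valid T-trees of type $t$ as vertices, with an arc from each to its valid unit extensions. Its \emph{initial vertex} is the leaf of type $t$.
\end{definition}

\begin{definition}[leftmost removal]\label{def:removal}
Let $C$ be a T-tree other than a leaf, and let $L=\langle a,b_1,\ldots,b_k\rangle$, $k\geq 0$, be its first non-empty T-list. We obtain $C^-$ from $C$ by replacing $L$ with
\[
L^-=\begin{cases}
\langle b_1,\ldots,b_k\rangle & \text{if $a$ is a leaf,}\\
\langle a^-,b_1,\ldots,b_k\rangle & \text{otherwise.}
\end{cases}
\]
\end{definition}

Thus $C^-$ is $C$ without its leftmost leaf, and $C$ is a unit extension of $C^-$.

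\begin{proposition}[main result]\label{prop:main}
In the state graph of a structural problem, every canonical vertex is reached from the initial vertex by a directed path of canonical vertices.
\end{proposition}

\begin{proof}
We show by induction on the height that \emph{if $C$ is canonical and not a leaf, then $C^-$ is canonical and $C^-\prec C$}.
\begin{itemize}
\item If $a$ is a leaf, $L^-$ is the tail of $L$. It is a sorted list of canonical trees, and it is shorter than $L$.
\item Otherwise $a^-$ is canonical and $a^-\prec a$, by induction. So $L^-$ is a sorted list of canonical trees, of the same length as $L$ and lexicographically smaller.
\end{itemize}
In both cases $L^-\ll L$, and the other T-lists are unchanged, which proves the claim. Removing a node cannot violate an upper bound. Hence, for a canonical vertex $C$, the sequence $C,\,C^-,\,(C^-)^-,\ldots$ consists of canonical vertices and ends at the initial vertex. Read backwards, it is the required path. \qed
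\end{proof}

\begin{corollary}[completeness]\label{cor:complete}
Search $G$ exhaustively from its initial vertex (breadth first, say, if $G$ is infinite), discarding each non-canonical T-tree as soon as it appears. Exactly one T-tree is kept in each isomorphism class of vertices of $G$. If the constraints of the full problem do not depend on object numbers, each of its solutions has an isomorphic solution whose T-tree is kept.
\end{corollary}

\begin{proof}
Each class has exactly one canonical member by Proposition~\ref{prop:min}, and the search reaches it by Proposition~\ref{prop:main}. Given a solution of the full problem, reorder siblings so that its tree becomes canonical, and renumber the objects breadth first. The result is a solution with a canonical T-tree. \qed
\end{proof}

The proof is now complete. Two remarks relate it to earlier work.

\begin{remark}
Our path inserts new nodes at the front of T-lists. The removal rule of \cite{GHP} yields a path that appends them at the end, and the same induction covers it. That rule deletes the last member of $L$ if all members are leaves, which gives the same list as our first case. Otherwise it recurses into the first non-leaf member. This is our second case with some leaves standing in front, and they keep the list sorted because a leaf is the least T-tree of its type.
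\end{remark}

\begin{remark}\label{rem:other}
Take a single type. Let $e$ be the leaf, $P$ the path on three nodes rooted at an end, and $V$ a root with two leaf children. Then $e\prec P\prec V$, so a root with children $\langle e,P,V\rangle$ is canonical. The depth sequences of $e$, $P$, $V$ are $0$, $012$, $011$. The representative in \cite{NU} therefore has children $\langle P,V,e\rangle$, and its mirror image has $\langle e,V,P\rangle$. Neither is canonical in the present sense.
\end{remark}

\section{Algorithms}

Call $C$ a \emph{left extension} of $C^-$. The path in Proposition~\ref{prop:main} uses left extensions only, and $C$ determines $C^-$. A search restricted to valid canonical left extensions thus produces each canonical vertex exactly once. Its canonicity test is also simple. A linear incremental test is already reported in \cite{HP}; for left extensions such a bound follows in a few lines.

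\begin{proposition}
Suppose that $C^-$ is canonical. Then $C$ is canonical if and only if $a\preceq b_1$ in every list $\langle a,b_1,\ldots,b_k\rangle$ with $k\geq1$ met in the recursion of Definition~\ref{def:removal}. For a fixed finite set of types this can be tested in time $O(n)$, where $n$ is the number of nodes of $C$.
\end{proposition}

\begin{proof}
Every other pair of consecutive members of a T-list, at any node of $C$, is also such a pair in $C^-$, and so is in order. To compare $a$ with $b_1$, follow Definition~\ref{def:order} and stop at the first difference.\footnote{Stopping matters. The function \emph{Less}, as printed in \cite[Fig.~5]{GHP}, continues after finding a strictly smaller child. For $X=A(B,B(D,D))$ and $Y=A(B(D),B(D))$, written with children in parentheses, it returns False in both directions although $X\prec Y$.} This takes time linear in the size of $b_1$. The trees $b_1$ met at different depths are disjoint, since the recursion continues inside $a$. Their sizes therefore add up to at most $n$. \qed
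\end{proof}

\section{Conclusion}

For structural problems, the completeness of canonical pruning comes down to two facts about sorted lists. A multiset has only one sorted listing, which makes the canonical representative unique. A sorted list stays sorted when its head is deleted or decreased, which makes that representative reachable. Both facts are applied at the root of a T-tree only, and the recursive definitions carry them to every depth.

\end{document}
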